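# A Short Proof of the Recursive Update for the Binned Generalized CuSum Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Binned Generalized CuSum (BG-CuSum) statistic of Lau, Tay and Veeravalli is considered. It is defined by a maximization over candidate change points, in which the summands depend on the previous maximizer. Their main theorem states that both the statistic and the maximizer obey a one-step recursion. A proof of the full theorem is given by a single induction with two cases and no auxiliary lemmas. The proof applies to any estimator that starts from the pre-change distribution and gives finite log-likelihood ratios. Short proofs of the accompanying bounds on false alarms and detection delay are also provided.

**Index Terms:** Quickest change detection, CuSum, recursive update, average run length, average detection delay.

## I. Introduction

In quickest change detection (QCD), an observer watches a data stream whose distribution switches at an unknown time. The aim is to raise an alarm soon after the switch and seldom before it. Since monitoring may go on for a long time, the cost of processing a sample should not grow with the length of the stream.

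For a known pre-change distribution and an unknown post-change distribution, Lau, Tay and Veeravalli [1] achieve this with the BG-CuSum statistic. They divide the sample space into bins, and estimate the post-change bin probabilities from the samples seen since the estimated change point. Their main theorem [1, Theorem 1] replaces the maximization that defines the statistic by a recursion. In this paper, we give a simpler proof of that theorem.

### A. Related Works

When both distributions are known, the CuSum test of Page [2] is asymptotically [3] and exactly [4] minimax. Its recursion rests on a classical observation: a new sample adds the same amount to the score of every existing candidate change point. Our proof uses this observation.

For an unknown post-change parameter, Robbins and Siegmund [5] proposed, in sequential testing, to substitute an estimate computed from earlier samples. Dragalin [6] and Lorden and Pollak [7] carried the idea over to QCD, and Cao et al. [8] bounded the resulting delay through the regret of the estimator. In [9], and for binned data in [10], the estimator is restarted whenever the statistic returns to zero. Sliding-window estimators are studied in [11], [12]. The recursive statistics in [10]–[12] are defined by their recursions, so no equivalence with a maximization has to be proved.

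The closest work is [1, Appendix A], which contains the only earlier proof of the theorem that we know. That proof has three stages. A first lemma shows, by a minimal counterexample, that the estimated change point is constant along every run of positive values of the statistic. A second lemma goes back to the start of the current run to obtain the update of the statistic. A final case analysis gives the update of the estimated change point.

### B. Our Contributions

Our contributions are the following.

1. We prove [1, Theorem 1] by comparing two consecutive times. The theorem serves as its own induction hypothesis, because it says that the estimated change point either stays fixed or moves past all the data. Runs of positive values never have to be examined, and both lemmas of the original proof become unnecessary.
2. We give short proofs of the false alarm bound in [1, Proposition 1] and of all of [1, Proposition 5]. These use the martingale argument of [7] and the block argument of Lai [13], and we claim no novelty for either method. They remove the need for the concentration and $r$-quick convergence results of [1, Propositions 2–4], which we do not reprove.

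Section II sets up the model. Section III defines the statistic and states the theorem, Section IV gives the performance bounds, and Section V concludes. The proofs are in the appendices.

*Notations:* We write $\mathbb P_\nu$ and $\mathbb E_\nu$ for probability and expectation when the change occurs at time $\nu$, with $\nu=\infty$ meaning no change. Random samples are written $X_i$ and their values $x_i$. The Kullback–Leibler divergence is $D_{\mathrm{KL}}$. An empty sum equals zero.

## II. Problem Formulation

We work in the model of [1]. The pre- and post-change distributions on $\mathbb R$ are

$$
f=p_0f_c+\sum_{h=1}^H p_h\delta_{\theta_h},\qquad g=q_0g_c+\sum_{h=1}^H q_h\delta_{\theta_h},
$$

where $f_c,g_c$ are densities, $\delta_\theta$ is the unit mass at $\theta$, and $(p_h)$, $(q_h)$ are probability vectors. The samples $X_1,X_2,\ldots$ are independent, with $X_t\sim f$ for $t<\nu$ and $X_t\sim g$ for $t\ge\nu$.

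**Definition 1.** Split $\mathbb R$ into $N$ intervals of equal mass under $f_c$, and remove $\theta_1,\ldots,\theta_H$ from them. The resulting $N$ sets and the $H$ singletons $\{\theta_h\}$ are the *bins*. We write $f_N(x)$ and $g_N(x)$ for the probabilities under $f$ and $g$ of the bin containing $x$.

**Assumption 1.** The distribution $g$ is absolutely continuous with respect to $f$, and $g_N\ne f_N$.

Under this assumption, $f_N(X_i)>0$ almost surely for every $i$ and $\nu$, so the log-likelihood ratios below are finite. The divergence between the binned distributions satisfies

$$
0<d:=D_{\mathrm{KL}}(g_N\,\|\,f_N)<\infty .
$$

A stopping time $\tau$ is judged by its average run length to false alarm (ARL) and its worst-case average detection delay (WADD) [3]:

$$
\mathrm{ARL}(\tau)=\mathbb E_\infty[\tau],\qquad
\mathrm{WADD}(\tau)=\sup_{\nu\ge1}\ \operatorname*{ess\,sup}\ \mathbb E_\nu\big[(\tau-\nu+1)^+\mid X_1,\ldots,X_{\nu-1}\big].
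$$

## III. Test Statistic and Its Recursive Update

In this section, we recall the two statistics of [1] and state the main theorem. Fix $R>0$ and a sequence $x_1,x_2,\ldots$ with $f_N(x_i)>0$ for all $i$. For $k<i$, the estimate of $g_N$ from $x_k,\ldots,x_{i-1}$ is

$$
\widehat g_N^{\,k:i-1}(x)=\frac{|\{r:k\le r<i,\ x_r\text{ is in the bin of }x\}|+R}{(N+H)R+i-k}.
$$

For $k=i$ there are no samples, and the estimate is $f_N$. Put

$$
\ell_{k,i}=\log\frac{\widehat g_N^{\,k:i-1}(x_i)}{f_N(x_i)}\quad(1\le k\le i),\qquad\text{so that}\quad \ell_{k,k}=0. \tag{1}
$$

The first statistic uses a separate estimator for each candidate change point $k$:

$$
W(k,t)=\sum_{i=k}^t\ell_{k,i},\qquad \widehat S_N(t)=\max_{1\le k\le t+1}W(k,t). \tag{2}
$$

The BG-CuSum statistic uses a single estimator, started at the previous change-point estimate $\lambda_{t-1}$. Let $\lambda_0=1$ and $\widetilde S_N(0)=0$. For $t\ge1$, define the scores and the set of eligible candidates by

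$$
V_t(k)=\sum_{i=k}^t\ell_{\lambda_{t-1},i}\quad(\lambda_{t-1}\le k\le t+1),\qquad
K_t=\{\lambda_{t-1},\ldots,t+1\}\setminus\{\lambda_{t-1}+1\}. \tag{3}
$$

In this notation, the definitions [1, (10)–(11)] read

$$
\widetilde S_N(t)=\max_{\lambda_{t-1}\le k\le t+1}V_t(k),\qquad
\lambda_t=\text{the largest maximizer of }V_t\text{ on }K_t. \tag{4}
$$

In particular, $\lambda_t\le t+1$. For a threshold $b>0$, the two tests stop at

$$
\widehat\tau(b)=\inf\{t:\widehat S_N(t)>b\},\qquad \widetilde\tau(b)=\inf\{t:\widetilde S_N(t)\ge b\}.
$$

**Theorem 1** ([1, Theorem 1]). *For every $t\ge0$,*

$$
\widetilde S_N(t+1)=\max\big\{\widetilde S_N(t)+\ell_{\lambda_t,t+1},\,0\big\}, \tag{5}
$$

$$
\lambda_{t+1}=\begin{cases}\lambda_t&\text{if }\widetilde S_N(t)+\ell_{\lambda_t,t+1}>0\text{ or }\lambda_t=t+1,\\ t+2&\text{otherwise.}\end{cases} \tag{6}
$$

*Proof:* The proof is given in Appendix A.

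The apparent obstacle to Page's argument is that moving $\lambda_t$ changes the estimator, and with it the terms already summed. By (6), however, $\lambda_t$ can move only to $t+1$, and then none of those terms is used again.

The proof uses only that the $\ell_{k,i}$ are real numbers with $\ell_{k,k}=0$. The theorem therefore holds on any sample space, for any estimator that starts from the pre-change distribution and gives finite log-likelihood ratios.

## IV. Properties of the Test Statistics

In this section, we state the performance bounds of [1]. Their proofs are in Appendix B and play no part in the proof of Theorem 1.

### A. A lower bound for the ARL

Theorem 1 implies that $\widetilde S_N\le\widehat S_N$, so one argument controls the false alarms of both tests.

**Proposition 1** (from [1, Propositions 1 and 5]). *For every $b>0$, we have $\mathrm{ARL}(\widetilde\tau(b))\ge e^b$ and $\mathrm{ARL}(\widehat\tau(b))\ge e^b$.*

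### B. An upper bound for the WADD

The statistic $\widehat S_N$ makes a fresh attempt at detection on each block of post-change samples. For this reason, the law of large numbers is enough to bound its delay.

**Proposition 2** (from [1, Proposition 5]). *As $b\to\infty$,*

$$
\mathrm{WADD}(\widehat\tau(b))\le\frac{b}{D_{\mathrm{KL}}(g_N\,\|\,f_N)}+o(b).
$$

*If $p_0=q_0=0$, then $\widehat\tau$ is asymptotically optimal: as $\gamma\to\infty$,*

$$
\mathrm{WADD}(\widehat\tau(\log\gamma))\sim\inf\{\mathrm{WADD}(\tau):\mathrm{ARL}(\tau)\ge\gamma\}.
$$

The argument in [1] uses $\min_x g_N(x)>0$. The one given here also covers the case where $g_N$ vanishes on some bins.

## V. Conclusion

We have derived the BG-CuSum recursion from Page's observation by one induction, with no property of the estimator beyond its initial value. We have also obtained the false alarm and delay bounds of [1] without concentration estimates. As in [1], the delay bound concerns the non-recursive test $\widehat\tau$. The delay of the recursive test $\widetilde\tau$ is not addressed here.

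## Appendix A: Proof of Theorem 1

By (1), the index $\lambda_{t-1}+1$ omitted from $K_t$ has the same score as $\lambda_{t-1}\in K_t$, as is also noted in [1]. Hence (4) gives

$$
\widetilde S_N(t)=V_t(\lambda_t)\qquad(t\ge1). \tag{7}
$$

We prove (5) and (6) by induction on $t$. Write $u=\widetilde S_N(t)+\ell_{\lambda_t,t+1}$.

*Case 1: $\lambda_t=t+1$.* This includes the base case $t=0$. Here $\widetilde S_N(t)=0$, being either the initial value or the empty sum in (7), so $u=\ell_{t+1,t+1}=0$. Since $K_{t+1}=\{t+1\}$, we get $\lambda_{t+1}=\lambda_t$ and $\widetilde S_N(t+1)=\ell_{t+1,t+1}=0$, as required.

*Case 2: $\lambda_t\le t$.* The induction hypothesis (6) gives $\lambda_t\in\{\lambda_{t-1},t+1\}$, so $\lambda_t=\lambda_{t-1}$. By (3),

$$
K_{t+1}=K_t\cup\{t+2\},\qquad V_{t+1}(k)=V_t(k)+\ell_{\lambda_t,t+1}\quad(k\in K_t).
$$

Adding a constant does not change the maximizers. Thus $\lambda_t$ is still the largest maximizer on $K_t$, and by (7) its score is now $u$. The one new candidate, $t+2$, has score $0$ and wins a tie because it is the largest index. Therefore $(\lambda_{t+1},\widetilde S_N(t+1))$ equals $(\lambda_t,u)$ if $u>0$, and $(t+2,0)$ otherwise. ∎

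## Appendix B: Proofs of Results in Section IV

### A. Proof of Proposition 1

By (6), either $\lambda_t=\lambda_{t-1}$ or $\lambda_t=t+1$. In both cases, (7) gives

$$
\widetilde S_N(t)=W(\lambda_t,t)\le\widehat S_N(t).
$$

Following [7], let $U_t=\sum_{k=1}^t e^{W(k,t)}$, with $U_0=0$. Let $\tau$ be either of the two stopping times. On $\{\tau<\infty\}$ we have $\widehat S_N(\tau)\ge b>0$, so the maximum in (2) is attained at some $k\le\tau$, and $U_\tau\ge e^b$.

For $k\le t$, the estimate $\widehat g_N^{\,k:t-1}$ is a probability vector on the bins, determined by $X_1,\ldots,X_{t-1}$. Under $\mathbb P_\infty$, the conditional mean of $e^{\ell_{k,t}}$ given these samples is the total mass that this vector puts on bins with $f_N>0$, which is at most $1$. Hence

$$
\mathbb E_\infty[U_t\mid X_1,\ldots,X_{t-1}]\le\sum_{k=1}^t e^{W(k,t-1)}=U_{t-1}+1 .
$$

So $U_t-t$ is a supermartingale. Optional stopping at the bounded time $\min(\tau,m)$ gives

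$$
e^b\,\mathbb P_\infty(\tau\le m)\le\mathbb E_\infty[U_{\min(\tau,m)}]\le\mathbb E_\infty[\min(\tau,m)]\le\mathbb E_\infty[\tau].
$$

If $\mathbb E_\infty[\tau]=\infty$, there is nothing to prove. Otherwise $\mathbb P_\infty(\tau\le m)\to1$ as $m\to\infty$, and the bound follows. ∎

### B. Proof of Proposition 2

Under $\mathbb P_1$, the strong law of large numbers gives $\widehat g_N^{\,1:i-1}\to g_N$ almost surely on each of the finitely many bins. Almost surely, every $X_i$ lies in a bin where $g_N>0$. It follows that

$$
\ell_{1,i}-\log\frac{g_N(X_i)}{f_N(X_i)}=\log\frac{\widehat g_N^{\,1:i-1}(X_i)}{g_N(X_i)}\to0\quad\text{almost surely.}
$$

The variables $\log(g_N(X_i)/f_N(X_i))$ are bounded and i.i.d. with mean $d$. Averaging and applying the strong law again yields

$$
W(1,n)/n\to d\quad\text{almost surely under }\mathbb P_1. \tag{8}
$$

Fix $\epsilon>0$, and put $n=\lceil(1+\epsilon)b/d\rceil$ and $\rho=\mathbb P_1(W(1,n)>b)$. Since $b/n\le d/(1+\epsilon)$, (8) shows that $\rho\to1$ as $b\to\infty$.

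As in [13], cut the times $\nu,\nu+1,\ldots$ into consecutive blocks of length $n$. Call the block starting at $k$ successful if $W(k,k+n-1)>b$. This sum is a fixed function of the samples in the block. Under $\mathbb P_\nu$, the blocks therefore succeed with probability $\rho$ each, independently of one another and of $X_1,\ldots,X_{\nu-1}$. The test $\widehat\tau(b)$ has stopped by the end of the first successful block, whose index has mean $1/\rho$. Thus

$$
\mathrm{WADD}(\widehat\tau(b))\le\frac n\rho=(1+\epsilon+o(1))\,\frac bd .
$$

Since $\epsilon$ is arbitrary, the delay bound follows.

For optimality, we use Lorden's theorem [3]: if $0<D_{\mathrm{KL}}(g\,\|\,f)<\infty$, then as $\gamma\to\infty$,

$$
\inf\{\mathrm{WADD}(\tau):\mathrm{ARL}(\tau)\ge\gamma\}\sim\frac{\log\gamma}{D_{\mathrm{KL}}(g\,\|\,f)} .
$$

When $p_0=q_0=0$, all the mass lies on the singleton bins, so $d=D_{\mathrm{KL}}(g\,\|\,f)$. The test $\widehat\tau(\log\gamma)$ meets the ARL constraint by Proposition 1, and the delay bound just proved matches Lorden's rate. ∎
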